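# Sharp Finite-Sample Risk and Loss Probability Bounds for Constrained Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraints such as a ban on short sales are believed to protect an optimized portfolio from estimation error. We prove this in the sense of first-order stochastic dominance, for general convex constraints and finite samples. Under normal returns, the out-of-sample variance of the sample minimum variance portfolio, relative to any feasible portfolio, is dominated by an explicit mixture of chi-square ratios. The constraints may exclude the true optimum, and the assets may outnumber the observations. A parallel bound holds for the loss probability of the safety first portfolio when the true optimum is feasible. For the CVaR deviation and every other deviation measure, no convex constraint makes the in-sample risk more optimistic than the budget constraint alone, even under fat-tailed normal mixtures. Each of the three results has a case of equality.

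Keywords: Finance; Portfolio optimization; Estimation risk; CVaR (Conditional Value-at-Risk); Stochastic dominance; Conic intrinsic volumes.

## 1 Introduction

**Constrained Portfolio Selection.** An investor observes \(T\) return vectors of \(n\) assets and minimizes an empirical risk over a convex set \(\Pi\) of portfolios. Jagannathan and Ma (2003) found that forbidding short sales improves the minimum variance portfolio even when the true optimum has short positions. DeMiguel et al. (2009) found the same for norm constraints. Gotoh and Takeda (2012) bounded the loss probability through the empirical VaR and CVaR, and inferred that the short-sale constraint benefits these criteria too. All three papers raise one question: is the estimation error of a constrained portfolio really smaller, and by how much?

**Limitation of Existing Bounds.** Bounds that are not tight, such as those of Gotoh and Takeda (2012) or Fan et al. (2012), cannot show that one rule beats another. Exact distributions are available for variance-based criteria with linear equality constraints (Kan and Smith, 2008; El Karoui, 2010; Kan et al., 2024). For the short-sale constraint and for CVaR there are asymptotic predictions from statistical physics (Kondor et al., 2017; Ciliberti et al., 2007).

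The answer is not obvious. The constrained solution is a projection of the unconstrained one in the estimated metric, and this projection can increase the true error. Even with a known metric, tightening a correct constraint can increase the risk (Al-Ghattas, 2026).

**Related Developments in Regression.** The closest results concern constrained least squares. With a fixed design, the error is at most the norm of the noise projected on a tangent cone (see Bellec, 2018). With \(m\) Gaussian observations and correct constraints, Oymak et al. (2013) showed that the worst normalized squared error concentrates near \(\delta/(m-\delta)\). Here \(\delta\) is the statistical dimension of that cone (Amelunxen et al., 2014). Pilanci and Wainwright (2015) allow wrong constraints, at the price of unspecified constants. We know of no earlier exact comparison for general convex constraints with an estimated covariance matrix.

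Our contributions are the following.

▷ We bound the whole distribution of the out-of-sample variance for all \(n\), \(T\) and convex \(\Pi\). For \(n<T\), the classical unconstrained distribution is the worst case.

▷ We give the corresponding bound for the loss probability of the safety first portfolio, with both mean and covariance estimated.

▷ For every deviation measure, we show that risk is understated most when only the budget constraint is present. This gives a loss probability bound in terms of the empirical CVaR with no unknown constant.

▷ We show that the variance comparison has no distribution-free version.

Section 2 states the bounds. Section 3 presents the method, which moves the feasible set and follows the mean velocity of the solution. Section 4 evaluates a bound numerically, and Section 5 concludes. Proofs are in Appendix A, and Appendix B treats regression.

## 2 Exact Bounds on the Estimation Error

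### 2.1 Setting

Unless stated otherwise, \(R_1,\dots,R_T\) are independent \(N(\mu,\Sigma)\) vectors, with \(\Sigma\) positive definite and \(T\ge2\). Their sample mean and covariance are \(\hat\mu\) and \(\hat\Sigma\). Put \(\sigma^2(\pi)=\pi^\top\Sigma\pi\) and \(\hat\sigma^2(\pi)=\pi^\top\hat\Sigma\pi\). The budget constraint is \(\mathbf 1^\top\pi=1\), and \(|\cdot|\) is the Euclidean norm.

We write \(X\le_{st}Y\) if \(\mathbb P\{X\le x\}\ge\mathbb P\{Y\le x\}\) for all real \(x\). The value \(+\infty\) is allowed. A minimization problem is *regular* if it has exactly one solution and a positive optimal value. Irregular samples will be counted as complete failures.

Let \(D\) be a closed convex cone and \(g\) a standard normal vector. Then \(|\mathrm{proj}_Dg|^2\) is distributed as \(\chi^2_{K}\) for a random index \(K=K(D)\in\{0,\dots,\dim D\}\). The probabilities \(\mathbb P\{K=k\}\) are the conic intrinsic volumes of \(D\) (McCoy and Tropp, 2014). For polyhedral \(D\), the index is the dimension of the face whose relative interior contains \(\mathrm{proj}_Dg\).

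If cones \(D_j\) increase to a dense subset of \(D\), then \(K(D_j)\to K(D)\) in law. This holds because the projections converge and the laws \(\chi_k^2\) are linearly independent.

In all formulas below, \(K\) and the auxiliary normal and chi-square variables are independent, and \(\chi_0^2=0\).

### 2.2 Out-of-Sample Variance

Define
\[
\Lambda_k=1+\frac{\chi^2_k}{\chi^2_{T-k}}\quad(0\le k\le T-2),\qquad \Lambda_k=\infty\quad(k\ge T-1).
\]

**Theorem 1** *Let \(\Pi\) be a closed convex subset of the budget hyperplane, and let \(\pi^\circ\in\Pi\). Put*
\[
D=\mathrm{cl}\,\Sigma^{1/2}\mathrm{cone}(\Pi-\pi^\circ),\qquad D^+=\mathrm{cl}\,(D+\mathbb R_+\Sigma^{1/2}\pi^\circ).
\]
*Let \(\hat\pi\) minimize \(\hat\sigma\) over \(\Pi\). Set \(\hat\Lambda=\sigma^2(\hat\pi)/\sigma^2(\pi^\circ)\) if this problem is regular, and \(\hat\Lambda=\infty\) otherwise.*

*(i) For all \(n\) and \(T\), \(\hat\Lambda\le_{st}\Lambda_{K(D^+)}\).*

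*(ii) If \(\dim\Pi\le T-2\), or if \(\pi^\circ\) minimizes \(\sigma\) over the affine hull of \(\Pi\), then \(\hat\Lambda\le_{st}\Lambda_{K(D)}\).*

*(iii) If \(\pi^\circ\) minimizes \(\sigma\) over that affine hull and \(\Pi-\pi^\circ\) is a cone, then \(\hat\Lambda\) has the law of \(\Lambda_{K(D)}\).*

Since \(K(D)\le n-1\) and \(\Lambda_k\) increases stochastically with \(k\), we obtain the following.

**Corollary 1** *If \(n<T\), every nonempty closed convex set \(\Pi\) of portfolios satisfies*
\[
\frac{\sigma^2(\hat\pi)}{\min_{\pi\in\Pi}\sigma^2(\pi)}\ \le_{st}\ 1+\frac{\chi^2_{n-1}}{\chi^2_{T-n+1}},
\]
*with equality when only the budget constraint is imposed.*

**Remark 1** Because \(\hat\mu\) and \(\hat\Sigma\) are independent, \(\Pi\) may depend on \(\hat\mu\), and the results then hold conditionally on \(\hat\mu\). This covers the mean-variance model with a target return.

### 2.3 Loss Probability of the Safety First Portfolio

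Fix a loss threshold \(\theta\). Put \(\mu_\theta=\mu+\theta\mathbf 1\), assumed nonzero, and \(\hat\mu_\theta=\hat\mu+\theta\mathbf 1\). With \(\Phi\) the standard normal distribution function, a portfolio has loss probability
\[
p(\pi)=\mathbb P\{-R^\top\pi>\theta\}=\Phi\bigl(-\mu_\theta^\top\pi/\sigma(\pi)\bigr).
\]
The last expression is invariant under positive scaling, so we use it for all nonzero positions \(w\). Its minimum is \(\Phi(-S)\), attained at \(w^*=\Sigma^{-1}\mu_\theta\), where \(S=\sigma(w^*)\).

The sample version of Roy's (1952) rule maximizes \(\hat\mu_\theta^\top w/\hat\sigma(w)\) over a closed convex cone \(W\). For the cone generated by a compact convex \(\Pi\), this is program (3) of Gotoh and Takeda (2012). If some \(w\in W\) has \(\hat\mu_\theta^\top w>0\), the rule amounts to
\[
\min\{\hat\sigma(w):w\in W,\ \hat\mu_\theta^\top w=1\}.\tag{1}
\]
Let \(\hat p\) be the loss probability of the solution, with \(\hat p=1\) if (1) is irregular.

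The statistic \(a=\sqrt T\,\hat\mu_\theta^\top w^*/S\) has law \(N(\sqrt T S,1)\). With \(\zeta\) standard normal in \(\mathbb R^k\), define
\[
\Gamma_k(a)=\frac{a\,\chi_{T-k}+\chi_k\,\zeta_1}{\sqrt{(a^2+\chi_k^2)(\chi_{T-k}^2+|\zeta|^2)}}\qquad(1\le k\le T-2).
\]
Set \(\Gamma_0=1\), and \(\Gamma_k=-\infty\) for \(k\ge T-1\).

**Theorem 2** *Suppose that \(w^*\in W\). Let \(D\) be the closure of the orthogonal projection of \(\Sigma^{1/2}W\) on \((\Sigma^{1/2}w^*)^\perp\). Conditionally on any value \(a>0\), for all \(n\) and \(T\),*
\[
\hat p\ \le_{st}\ \Phi\bigl(-S\,\Gamma_{K(D)}(a)\bigr).\tag{2}
\]
*Equality holds if \(W\) contains the line through \(w^*\). If \(n<T\), then under the same conditioning*
\[
\hat p\ \le_{st}\ p(\hat\Sigma^{-1}\hat\mu_\theta).\tag{3}
\]

The excluded event \(a\le0\) has probability \(\Phi(-\sqrt TS)\).

### 2.4 CVaR and Other Deviation Measures

A *deviation measure* is a sublinear function \(\mathcal D:\mathbb R^T\to\mathbb R\) that is unchanged by adding constants and is positive on nonconstant vectors (Rockafellar et al., 2006). Write \(\hat{\mathcal D}(\pi)\) for its value on the observed losses \((-R_t^\top\pi)_t\). Examples are the standard deviation, the absolute deviation, and \(\phi_\beta(\pi)+\hat\mu^\top\pi\), where \(\phi_\beta\) is the empirical \(\beta\)-CVaR and \(0<\beta<1\).

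Here we allow the \(T\times n\) return matrix to be
\[
\mathbf 1\mu^\top+\Xi Z\Sigma^{1/2},\tag{4}
\]
where \(Z\) has independent standard normal entries and \(\Xi\) is any random invertible \(T\times T\) matrix independent of \(Z\). The model includes multivariate \(t\) returns, a common stochastic volatility, and serial correlation.

**Theorem 3** *Assume (4) and \(n<T\). Let \(\Pi\subset\mathbb R^n\setminus\{0\}\) be nonempty, closed and convex. Almost surely \(\hat{\mathcal D}\) has a unique minimizer \(\hat\pi\) on \(\Pi\), and*
\[
\frac{\hat{\mathcal D}(\hat\pi)}{\sigma(\hat\pi)}\ \ge_{st}\ \Omega,
\]
*where \(\Omega\) is the same ratio under the budget constraint alone. The law of \(\Omega\) does not depend on \(\mu\) or \(\Sigma\).*

For independent normal returns, \(\hat{\mathcal D}\) is independent of \(\hat\mu\), so \(\Pi\) may again depend on \(\hat\mu\). In particular, the theorem covers CVaR minimization with a prescribed sample mean and arbitrary further convex constraints.

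**Corollary 2** *Let the returns be independent and normal, let \(n<T\), and let \(\hat\pi\) minimize \(\phi_\beta(\pi)+\hat\mu^\top\pi\) over \(\Pi\). Choose \(\omega\) and \(c\) with \(\mathbb P\{\Omega<\omega\}\le\delta\) and \(\mathbb P\{\chi_n>c\}\le\delta\). With probability at least \(1-2\delta\), every \(\theta\ge-\hat\mu^\top\hat\pi\) satisfies*
\[
\mathbb P\{-R^\top\hat\pi>\theta\}\le\Phi\left(\frac c{\sqrt T}-\omega\,\frac{\theta+\hat\mu^\top\hat\pi}{\phi_\beta(\hat\pi)+\hat\mu^\top\hat\pi}\right).
\]

This follows from Theorem 3 because \(\sup_\pi(\hat\mu-\mu)^\top\pi/\sigma(\pi)\) has the law of \(\chi_n/\sqrt T\). The number \(\omega\) depends only on \(n,T,\beta,\delta\).

### 2.5 On the Short-Sale Constraint

**Proposition 1** *Let \(\Pi\) be the simplex and let \(\pi^\circ\) minimize \(\sigma\) on it, holding \(\ell\) assets. For each asset \(j\) not held, regress the excess of its return over that of \(\pi^\circ\) on the return differences among the held assets. The cones of Theorem 1 satisfy the following.*

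*(i) \(\mathbb EK(D^+)\le\mathbb EK(D)+1/2\).*

*(ii) If the population residuals are uncorrelated, then \(K(D)=\ell-1+\mathrm{Bin}(n-\ell,1/2)\).*

*(iii) If their correlations are all at least \(\varrho\in(0,1]\), then \(\mathbb EK(D)\le\ell-1+(2\ln n+1)/\varrho\).*

In case (iii), Theorem 1 gives \(\hat\Lambda\to1\) in probability whenever \(\ell+(\ln n)/\varrho=o(T)\).

### 2.6 On the Role of Normality

Theorem 3 survives fat tails, but the variance comparison does not.

**Proposition 2** *For every \(A\) there are \(n<T\), an i.i.d. normal scale mixture of returns, and an affine set \(\Pi\) containing the true global minimum variance portfolio \(\pi^\circ\), with the following property. With probability at least \(0.9\), the ratio \(\hat\Lambda\) is at most \(4\) under the budget constraint alone and at least \(A\) under \(\Pi\).*

## 3 Moving the Feasible Set

### 3.1 Reformulation with a Gaussian Matrix

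Put \(m=T-1\). Let \(U\) be a \(T\times m\) matrix whose columns form an orthonormal basis of \(\mathbf 1^\perp\). Multiplying the return matrix by \(U^\top\) gives \(G\Sigma^{1/2}\), where \(G\) has independent standard normal entries and is independent of \(\hat\mu\). With \(v=\Sigma^{1/2}\pi\) we have \(\sigma(\pi)=|v|\) and \(m\hat\sigma^2(\pi)=|Gv|^2\).

We therefore study
\[
\min\{|Gv|:v\in C\}\tag{5}
\]
for a standard normal \(m\times N\) matrix \(G\), and denote the solution by \(\hat v(C)\). A set \(C\subset\mathbb R^N\) is *flat* if it is nonempty, closed and convex, and its affine hull misses the origin. A *gauge* is a finite sublinear function that is positive away from the origin.

**Lemma 1** *(i) Let \(C\) be closed and convex, and let \(\rho\) be a gauge. Almost surely, \(\rho(Gv)\) does not have two minimizers on \(C\) with a positive value.*

*(ii) Let \(C\) be flat. Almost surely, either \(\ker G\) meets the relative interior of \(C\), or \(\inf_{v\in C}|Gv|/|v|>0\).*

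*(iii) Let closed convex sets \(C_j\) increase to a dense subset of a flat set \(C\). Almost surely, either (5) is irregular for \(C\) and all large \(C_j\), or it is regular for all these sets and \(\hat v(C_j)\to\hat v(C)\).*

### 3.2 Mean Velocity of the Solution

For a face \(F\) of a flat polyhedron, let \(p\) be the point of \(\mathrm{aff}\,F\) nearest to the origin. Let \(Q\) be the orthogonal projection on \((\mathrm{span}\,F)^\perp\). When the polyhedron is translated, the solution moves in a direction that depends on the sample. Its conditional mean velocity, however, is the explicit vector in parentheses in (6).

**Lemma 2** *Let \(C_t=c(t)+P\), \(t_0\le t\le t_1\), be flat sets, where \(P\) is a polyhedron and \(c\) is continuously differentiable. Suppose that \(\dim P\le m-1\), or that the cones generated by \(C_t\) increase with \(t\). Let \(s(t,v)\) be continuously differentiable for \(v\neq0\), with \(\partial_ts\) and \(|v|\,|\nabla s|\) bounded. Suppose that*
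\[
\partial_ts+\nabla s^\top\left(\frac{\dot c^\top p}{|p|^2}\,v+Q\dot c\right)\ge0\tag{6}
\]
*for every \(t\), every face \(F\) of \(C_t\) and every \(v\in F\). Put \(s_t=s(t,\hat v(C_t))\), with \(s_t=\infty\) in the irregular case. Then \(s_{t_0}\le_{st}s_{t_1}\).*

We shall move the origin toward the comparison portfolio, so that the rescaled set converges to its tangent cone. For correct constraints a straight path works. For wrong constraints we use a semicircle that leaves \(\mathbb R^n\) through one extra dimension.

### 3.3 The Conic Problem

At the end of the path the distribution can be computed face by face, as in the theory of one-sided tests (Kudô, 1963; Perlman, 1969).

**Lemma 3** *Let \(e\) be a unit vector and \(D\subset e^\perp\) a closed convex cone.*

*(i) For \(C=e+D\), \(|\hat v|^2\) has the law of \(\Lambda_{K(D)}\).*

*(ii) Let \(y=ae+g\), where \(a>0\) and \(g\) is standard normal in \(e^\perp\) and independent of \(G\). For \(C=\{v\in\mathbb Re+D:y^\top v=1\}\), the cosine \(e^\top\hat v/|\hat v|\) has the law of \(\Gamma_{K(D)}(a)\).*

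*The infinite values correspond to irregular samples.*

Theorem 3 needs a different motion. There we inflate the feasible set by a ball until it nearly touches the origin, from which it then looks like a half-space.

## 4 Numerical Example

We evaluate Theorem 1(ii) for \(T=120\), the window used by Gotoh and Takeda (2012), in the setting of Proposition 1(ii) with \(\ell=10\). The entries come from \(\mathbb E\Lambda_k=(T-2)/(T-2-k)\). No market data are used.

Table 1: Expected out-of-sample variance relative to the best feasible portfolio

| \(n\) | 20 | 40 | 60 | 80 | 100 |
|---|---|---|---|---|---|
| Budget constraint only (exact) | 1.19 | 1.49 | 2.00 | 3.03 | 6.21 |
| No short sales (upper bound) | 1.13 | 1.26 | 1.41 | 1.60 | 1.85 |
| Quotient | 1.05 | 1.19 | 1.42 | 1.89 | 3.35 |

The constraint lowers the expected out-of-sample variance whenever it raises the true minimum variance by a factor below the quotient. With 100 assets, it helps even if it triples the true minimum.

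## 5 Concluding Remarks

The classical distribution theory of unconstrained portfolios turns out to describe the worst case among convex constraints. The gain from a constraint is bounded below through the intrinsic volumes of one tangent cone.

The results have limits. Theorems 1 and 2 assume normality. Theorem 2 requires the true optimum to be feasible. Theorem 3 compares the understatement of risk, not the out-of-sample risk itself. The VaR and CVaR fractional programs of Gotoh and Takeda (2012) are not covered, and exact bounds for them remain open.

## A Proofs

### A.1 Proof of Lemma 1

(i) By intersecting with balls of integer radius, we may assume that \(C\) is compact. Then \(J(G)=\min_C\rho(Gv)\) is Lipschitz, hence differentiable almost everywhere.

Suppose that \(v_1\ne v_2\) are minimizers and \(J(G)>0\). Let \(v_0\) be their midpoint and \(\Delta=Gv_0(v_1-v_2)^\top\). Take \(v\) in the open segment and put \(\lambda=(v_1-v_2)^\top v\). For small \(|\epsilon|\), the vector \(v+\epsilon\lambda v_0\) is \(1+\epsilon\lambda\) times a point of the segment. Hence
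\[
J(G+\epsilon\Delta)\le\rho\bigl(G(v+\epsilon\lambda v_0)\bigr)=(1+\epsilon\lambda)J(G)
\]
for both signs of \(\epsilon\). A derivative of \(J\) in the direction \(\Delta\) would equal \(\lambda J(G)\). Since \(\lambda\) varies along the segment, \(J\) is not differentiable at \(G\).

(ii) Let \(\mathcal K\) be the closed cone generated by \(C\). Its relative interior consists of the positive multiples of relative interior points of \(C\). If \(\ker G\cap\mathcal K=\{0\}\), the second alternative holds by compactness. This is almost sure when \(\dim\mathcal K\le m\).

Otherwise \(G\) almost surely maps \(\mathrm{span}\,\mathcal K\) onto \(\mathbb R^m\). Let \(\mathcal N\) be the set of such \(G\) whose kernel contains some \(w\in\mathcal K\setminus\{0\}\) but misses \(\mathrm{relint}\,\mathcal K\). For \(G\in\mathcal N\), choose \(w_1\in\mathrm{relint}\,\mathcal K\) and \(\Delta_0\) with \(\Delta_0w=-Gw_1\).

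For all \(\Delta\) in a small ball around \(\Delta_0\) and all small \(\epsilon>0\), surjectivity gives \(w'\in\mathrm{relint}\,\mathcal K\) with \((G+\epsilon\Delta)w'=-\Delta w\). Then \((G+\epsilon\Delta)(w+\epsilon w')=0\), so \(G+\epsilon\Delta\notin\mathcal N\). Thus no point of \(\mathcal N\) is a density point of \(\mathcal N\), and \(\mathcal N\) is null by Lebesgue's density theorem.

(iii) The union of the \(C_j\) is convex and dense, so it contains \(\mathrm{relint}\,C\). In the first alternative of (ii), the optimal values are therefore eventually zero. In the second, minimizers exist, have positive value and stay bounded. Their limit points minimize over \(C\), and (i) gives uniqueness. □

### A.2 Proof of Lemma 2

Almost surely, \(G\) has maximal rank on the direction space \(E\) of every face of \(P\). A minimizer always exists, since \(GC_t\) is a polyhedron.

If the optimal value is positive, all minimizers share one residual \(r=Gv\ne0\). They lie in the face on which \(r^\top Gv\) is minimal. For this face \(r\perp GE\), so \(\dim E\le m-1\) and \(G\) is injective on \(E\). The minimizer is therefore unique.

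For a face \(F\) with \(k=\dim E\le m-1\), let \(v_F(t)\) minimize \(|Gv|\) over its affine hull at time \(t\). With \(X=G|_E\) and \(X^+\) its pseudoinverse,
\[
v_F=p-X^+Gp,\qquad\dot v_F=\dot c-X^+G\dot c.
\]
Split \(\dot c\) along \(E\), \(p\) and the range of \(Q\). The map \(w\mapsto w-X^+Gw\) vanishes on \(E\), so
\[
\dot v_F=\frac{\dot c^\top p}{|p|^2}\,v_F+Q\dot c-X^+GQ\dot c.\tag{7}
\]

Fix \(t\), and let \(A_F\) be the event that the problem is regular with solution in \(\mathrm{relint}\,F\). The objects \(X\), \(v_F\) and \(r=Gv_F\) depend only on \(G(I-Q)\). Also \(r\neq0\) almost surely, because \(k+1\le m\). Up to a null set, \(A_F\) says that \(v_F\in\mathrm{relint}\,F\) and that \(G^\top r\) is an inner normal at \(F\). So \(A_F\) is determined by \(G(I-Q)\) and \(r^\top GQ\).

The last term of (7) involves only the component of \(GQ\dot c\) in \(GE\subset r^\perp\). Its conditional mean given \(G(I-Q)\) and \(r^\top GQ\) is therefore zero. It is integrable, uniformly in \(t\), because \(GQ\) is independent of \(X\) and
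\[
\mathbb E\|X^+\|\le k\,\mathbb E[1/\chi_{m-k+1}]<\infty .
\]

Now fix \(G\). If \(\dim P\le m-1\), the minimizer is unique for all \(t\), and each fixed \(t\) is almost surely regular. If the cones increase, the regular times form an initial interval. On the relevant interval, the minimizer is a continuous selection from the finitely many functions \(v_F\). It is thus Lipschitz, with derivative \(\dot v_F\) at almost every time when it equals \(v_F\).

Let \(f\ge0\) be smooth and nonincreasing, with \(f'\) compactly supported and \(f(\infty)=0\). Entering the irregular set can only lower \(f\). By Fubini's theorem,
\[
\mathbb Ef(s_{t_1})-\mathbb Ef(s_{t_0})\le\int_{t_0}^{t_1}\sum_F\mathbb E\Bigl[1_{A_F}\,f'(s_t)\bigl(\partial_ts+\nabla s^\top\dot v_F\bigr)\Bigr]dt .
\]
The last term of (7) contributes zero. The rest is nonpositive by (6). □

### A.3 Proof of Lemma 3

Part (i) is the problem of part (ii) with \(y=e\), so we treat both together. By Lemma 1(iii) and the continuity of \(K\), we may take \(D\) polyhedral. As in A.2, a regular solution lies on a face of dimension at most \(m-1\).

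Let \(F\) be a face of \(D\) whose span \(E\) has dimension \(k\le m-1\). Put \(L=\mathbb Re+E\). Let \(v_F\) minimize \(|Gv|\) over \(\{v\in L:y^\top v=1\}\), and put \(r=Gv_F\). The solution lies in the relative interior of the corresponding face of \(C\) exactly when both of the following hold:

1. The \(E\)-component of \(v_F\) lies in \(\mathrm{relint}\,F\).
2. The vector \(G^\top r-|r|^2y\), which belongs to \(L^\perp\), is an inner normal of \(D\) at \(F\).

Given \(G|_L\) and \(\mathrm{proj}_Ly\), the vector in condition 2 is a centered spherical normal vector in \(L^\perp\). So condition 2 has conditional probability \(\gamma_F\), the solid angle of the normal cone.

The law of \(v_F\) is invariant under orthogonal maps of \(E\), and for \(k\ge1\) its \(E\)-component is almost surely nonzero. So condition 1 is independent of the cosine, and its probability is the solid angle \(\beta_F\) of \(F\).

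Since \(\sum_{\dim F=k}\beta_F\gamma_F=\mathbb P\{K(D)=k\}\), it remains to find the law for the subspace \(L\). There \(v_F\) is a positive multiple of \(\bar y+b\), where \(\bar y\) is the unit vector along \(\mathrm{proj}_Ly\). The vector \(b\in L\cap\bar y^\perp\) is the least squares coefficient of a standard normal vector on \(k\) independent ones. Hence \(b\) is distributed as \(\zeta/\chi_{m-k+1}\).

For \(y=e\) this gives \(|v_F|^2\sim\Lambda_k\). In (ii), \(e^\top\bar y=a/\sqrt{a^2+\chi_k^2}\), and \(e^\top(\bar y+b)/\sqrt{1+|b|^2}\) has the law of \(\Gamma_k(a)\). □

### A.4 Proof of Theorem 1

We prove the theorem for any flat set \(C\), in place of \(\Sigma^{1/2}\Pi\), and any \(v^\circ\in C\). Rescale so that \(|v^\circ|=1\). Part (iii) is Lemma 3(i). For the other parts, Lemma 1(iii) and the continuity of \(K\) allow us to take \(C\) to be a polytope.

We use Lemma 2 with \(s(t,v)=\ln(|v|/|c(t)|)\). We have \(Qv=0\) on a face, and \(\dot c^\top p/|p|^2\) is the derivative of \(\ln|p|\). So (6) holds if \(|p(t)|/|c(t)|\) is nondecreasing for each face. Let a face of \(P\) have direction space \(E\), and let \(q\) be the point of its affine hull nearest to the origin. Then
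\[
|p|^2=|q|^2+2q^\top c+|c|^2-|\mathrm{proj}_Ec|^2.\tag{8}
\]

*Part (ii), when \(v^\circ\) is optimal in the affine hull.* Take \(P=C-v^\circ\), which is orthogonal to \(v^\circ\), and \(c(t)=(1-t)v^\circ\) for \(0\le t<1\). Then \(|p|^2/|c|^2=1+|q|^2/(1-t)^2\) is nondecreasing. The sets \(C_t/(1-t)\) increase to \(v^\circ+D\). Lemmas 2, 1(iii) and 3 give the claim.

*The semicircle.* Add a unit vector \(e\) orthogonal to the ambient space, and add an independent normal column to \(G\). Put
\[
c(t)=\cos t\,(\cos t\;v^\circ+\sin t\;e),\qquad0\le t<\pi/2 .
\]
For any polyhedron \(P\subset e^\perp\), (8) becomes
\[
\frac{|p|^2}{|c|^2}=\frac{|q|^2}{\cos^2t}+2q^\top v^\circ+1-\cos^2t\,|\mathrm{proj}_Ev^\circ|^2 .
\]
This is nondecreasing in \(t\), whatever the sign of \(q^\top v^\circ\).

*Part (ii), when \(\dim C\le m-1\).* Take \(P=C-v^\circ\). Every \(C_t\) is flat, so Lemma 2 applies from \(t=0\). As \(t\uparrow\pi/2\), we have \(c(t)/\cos t\to e\), and \(P/\cos t\) increases to \(D\). Almost surely \(G\) is injective on \(\mathbb Re+\mathrm{span}\,P\). Hence \(\hat v(C_t)/\cos t\to\hat v(e+D)\), and Lemma 3 gives the claim.

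*Part (i).* Let \(C^+=\{\lambda v:\lambda\ge1,\ v\in C\}=C+\mathrm{cone}\,C\). Take \(P=C^+-v^\circ\), which generates the cone \(D^+\). For \(t>0\) put \(\kappa=\sin t\cos t\), so that
\[
C_t/\kappa=e+C^+/\kappa-\tan t\;v^\circ.\tag{9}
\]
These sets are flat. They also increase with \(t\). To see this, let \(t<t'\) and \(v\in C^+\), and put
\[
v'=(\kappa'/\kappa)\,v+\kappa'(\tan t'-\tan t)\,v^\circ .
\]
The two coefficients are nonnegative, with sum \(\kappa'(\cot t+\tan t')\ge\kappa'(\cot t'+\tan t')=1\). So \(v'\in C^+\), and it gives the same point of (9) at time \(t'\) as \(v\) does at time \(t\). Lemma 2 therefore applies on every compact subinterval of \((0,\pi/2)\).

As \(t\uparrow\pi/2\), the sets (9) increase to a dense subset of \(e+D^+\), and \(\kappa/|c|\to1\). By Lemmas 1(iii) and 3, \(\exp(2s_t)\) converges in law to \(\Lambda_{K(D^+)}\).

As \(t\downarrow0\), apply Lemma 1(ii) to \(C\).

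- In the second alternative, \(|Gv|/|v|\) is bounded away from zero on \(C^+\). So the problem is regular for small \(t\), and \(\hat v(C_t)\to\hat v(C^+)=\hat v(C)\).
- In the first alternative, \(G\) is not injective on \(\mathrm{span}\,C\), so almost surely it maps this space onto \(\mathbb R^m\). Then \(G(\mathrm{cone}\,C)=\mathbb R^m\), and both \(C\) and every \(C_t\) give irregular problems.

In both cases \(\exp(2s_t)\to\hat\Lambda\). □

### A.5 Proof of Theorem 2

Put \(e=\Sigma^{1/2}w^*/S\), \(\mathcal K=\Sigma^{1/2}W\) and \(y=\sqrt T\,\Sigma^{-1/2}\hat\mu_\theta\). Then \(y=ae+g\) as in Lemma 3. Up to scale, (1) is problem (5) on \(C=\{v\in\mathcal K:y^\top v=1\}\). Moreover \(\hat p=\Phi(S\,s(\hat v))\) for \(s(v)=-e^\top v/|v|\).

Condition on \(y\), and put \(v^\circ=e/a\in C\). Let \(C'\) be any polyhedron with \(v^\circ\in C'\subset\{y^\top v=1\}\). Take \(P=C'-v^\circ\) and \(c(t)=(1-t)v^\circ\). The sets \(C_t\) are flat, and \(C_t/(1-t)\) increases to \(v^\circ+\mathrm{cone}\,P\).

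Since \(\nabla s^\top v=0\) and \(Qv=0\), the left side of (6) equals
\[
\frac{|Qe|^2}{a|v|}\ge0 .
\]
Lemmas 2 and 1(iii) give
\[
s(\hat v(C'))\le_{st}s\bigl(\hat v(v^\circ+\mathrm{cone}(C'-v^\circ))\bigr).\tag{10}
\]

If \(\mathcal K\) is polyhedral, take \(C'=C\). The set on the right is then \(\{v\in\mathbb Re+D:y^\top v=1\}\). Averaging over \(g\) and using Lemma 3(ii) proves (2). A general \(\mathcal K\) is approximated from inside by polyhedral cones containing \(e\), using Lemma 1(iii). The equality case is Lemma 3(ii) itself.

For (3), \(G\) is almost surely injective. Let \(C'\subset C\) be a polytope containing \(v^\circ\). Add to it a small polytopal neighborhood of the origin in \(y^\perp\). For the enlarged set, the right side of (10) is the problem on the whole hyperplane, which is the unconstrained rule. Shrink the neighborhood to zero, and then let \(C'\) increase to a dense subset of \(C\). The minimizers converge in both steps. □

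### A.6 Proof of Theorem 3

Condition on \(\Xi\). Then \(U^\top\Xi Z=\Theta G\), with \(\Theta\) invertible and \(G\) a standard normal \(m\times n\) matrix. So \(\hat{\mathcal D}(\pi)=\rho(Gv)\) for the gauge \(\rho(x)=\mathcal D(-U\Theta x)\). As \(n\le m\), \(G\) is almost surely injective. A minimizer therefore exists, and it is unique by Lemma 1(i).

Write \(\omega(C)=\rho(Gv)/|v|\) at the minimizer over \(C\). Intersecting with large balls, we may take \(C=\Sigma^{1/2}\Pi\) compact. Let \(B\) be the unit ball and \(d=\mathrm{dist}(0,C)\). We shall prove
\[
\omega(C)\ge_{st}\omega(C+t_1B)\qquad(0<t_1<d).\tag{11}
\]

This suffices. Let \(de\) be the point of \(C\) nearest to the origin. The set \((C+tB)/(d-t)\) lies in the half-space \(\{e^\top v\ge1\}\). It contains a ball that touches the boundary at \(e\) and whose radius tends to infinity as \(t\uparrow d\). Its minimizer thus converges to that of the half-space, which lies on the boundary hyperplane. By scale and rotation invariance, the limiting ratio has the conditional law of \(\Omega\), whatever \(\mu\) and \(\Sigma\) are.

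*Step 1: smoothing.* Because the minimizers are almost surely unique, (11) is preserved under Hausdorff limits of \(C\) and locally uniform limits of \(\rho\). Every support function is a locally uniform limit of support functions that are smooth away from the origin (Schneider, 2014, Section 3.4). So we may assume that \(\rho\) and \(h(u)=\min_{v\in C}u^\top v\) are smooth away from the origin.

We may also replace \(C\) by \(C+\xi\) and \(\rho(x)\) by \(\rho(x)+\eta^\top x\), where \(\xi,\eta\) are independent and uniform on small balls. The radii tend to zero at the end. Below, \(\rho\) and \(h\) denote the functions before this perturbation.

*Step 2: the velocity.* Put \(h_t(u)=h(u)-t|u|\) for \(0\le t\le t_1\). The optimality conditions on \(C+\xi+tB\) are
\[
\Psi_G(v,\psi):=\bigl(v-\nabla h_t(G^\top\psi),\ \psi-\nabla\rho(Gv)\bigr)=(\xi,\eta).\tag{12}
\]
Here \(u=G^\top\psi\) is the gradient of the objective. It is nonzero because \(u^\top v\) is the optimal value. Every solution of (12) is optimal. Every minimizer also minimizes \(u^\top v\) over the set, and that point is unique because \(h_t\) is differentiable at \(u\). So (12) has exactly one solution.

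Let \(A=-\nabla^2h_t(u)\) and \(H=\nabla^2\rho(Gv)\). Both are positive semidefinite, and \(HGv=0\) by homogeneity. Put
\[
M=I+AG^\top HG .
\]
Then \(Mv=v\), and the Jacobian determinant of \(\Psi_G\) is \(\det M\ge1\). The implicit function theorem gives \(M\dot v=-u/|u|\). With \(\omega=u^\top v/|v|\) and \(z=\mathrm{proj}_{v^\perp}u\), we obtain
\[
\dot\omega=\frac{z^\top\dot v}{|v|}=-\frac{z^\top M^{-1}z}{|u||v|}.\tag{13}
\]

Let \(f\) be smooth and nondecreasing, with \(f'\) compactly supported in \((0,\infty)\). We have
\[
\|M^{-1}\|\le1+\|A\|\|G\|^2\|H\|,\qquad\|A\|=O(1/|u|),\qquad\|H\|=O(1/|Gv|).
\]
Also \(|u|=O(\|G\|)\), while \(|v|\) and, where \(f'(\omega)\neq0\), \(|Gv|\) are bounded away from zero. Thus \(|f'(\omega)\dot\omega|=O(\|G\|+\|G\|^2)\) uniformly in \(t\). By Fubini's theorem, (11) follows if \(\mathbb E[f'(\omega)\dot\omega]\le0\) for each \(t\).

*Step 3: a change of variables.* As in the derivation of the Kac–Rice formula (Azaïs and Wschebor, 2009), we pass from \((\xi,\eta)\) to \((v,\psi)\) for fixed \(G\). Let \(\nu\) be the density of \((\xi,\eta)\). The Jacobian turns the inverse in (13) into an adjugate:
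\[
\mathbb E[f'(\omega)\dot\omega]=-\iint\mathbb E_G\left[\frac{\nu(\Psi_G(v,\psi))\,f'(\omega)}{|u||v|}\;z^\top\mathrm{adj}(M)\,z\right]dv\,d\psi.\tag{14}
\]
Fix nonzero \(v\) and \(\psi\), and condition on \(Gv\) and \(G^\top\psi\). This fixes the nonnegative fraction in (14), as well as \(A\), \(H\) and \(z\). The block of \(G\) from \(v^\perp\) to \(\psi^\perp\) remains standard normal.

*Step 4: the sign.* We may assume \(z\ne0\). Put \(\bar z=z/|z|\), and let the columns of \(V\) be an orthonormal basis of \(\{v,z\}^\perp\). Since \(\psi^\top GV=u^\top V=0\), the matrix \(Y=GV\) is conditionally centered normal and independent of \(G\bar z\).

Using \(Mv=v\) and \(HGv=0\), we find
\[
z^\top\mathrm{adj}(M)z=|z|^2\det(V^\top MV)=|z|^2\det\bigl(M_0+(V^\top A\bar z)(G\bar z)^\top HY\bigr),
\]
where \(M_0=I+(V^\top AV)\,Y^\top HY\). An empty determinant equals one.

Replacing \(Y\) by \(-Y\) preserves \(M_0\) and changes the sign of the rank-one term. A determinant is affine along a rank-one direction, so the two determinants average to \(\det M_0\). This is at least one, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Hence (14) is nonpositive. □

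### A.7 Proof of Proposition 1

We use \(|\mathrm{proj}_Dg|^2=\max_{b\in D}(2g^\top b-|b|^2)\), whose mean is \(\mathbb EK(D)\). Let \(v^\circ\) be the unit vector along \(\Sigma^{1/2}\pi^\circ\). Optimality gives \(b^\top v^\circ\ge0\) on \(D\), so \(|b+\lambda v^\circ|^2\ge|b|^2+\lambda^2\) for \(\lambda\ge0\). Hence
\[
|\mathrm{proj}_{D^+}g|^2\le|\mathrm{proj}_Dg|^2+(g^\top v^\circ)_+^2,
\]
which proves (i).

The cone \(D\) is the orthogonal sum of a subspace of dimension \(\ell-1\) and a cone \(D'\). The latter is generated by \(n-\ell\) unit vectors \(f_j\), whose inner products are the residual correlations. This proves (ii).

In case (iii), \(|\sum\lambda_jf_j|\ge\sqrt\varrho\sum\lambda_j\) for \(\lambda_j\ge0\). So \(|\mathrm{proj}_{D'}g|^2\le\max_j(g^\top f_j)_+^2/\varrho\). The maximum exceeds \(x\) with probability at most \((n/2)\exp(-x/2)\), so its mean is at most \(2\ln n+1\). □

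### A.8 Proof of Proposition 2

Let \(T\) be a multiple of four and \(n=T/2+1\). Let \(R_t=s_tZ_t\), where \(Z_t\) is standard normal and, independently, \(s_t\) equals \(\lambda\) with probability \(1/4\) and \(1\) otherwise. Then \(\pi^\circ=\mathbf 1/n\). Let \(\Pi\) be a \(k\)-dimensional affine set of portfolios through \(\pi^\circ\). Condition on the \(J\) volatile periods, and suppose that \(J\le k\le T-J-2\).

The sample problem minimizes, over \(\pi\in\Pi\) and \(\alpha\in\mathbb R\),
\[
\sum_{\text{volatile}}(\lambda Z_t^\top\pi-\alpha)^2+\sum_{\text{calm}}(Z_t^\top\pi-\alpha)^2 .
\]
The second sum is almost surely a strictly convex quadratic. Let \(\Pi'\) be the subset of \(\Pi\) on which \(Z_t^\top\pi=0\) in all volatile periods. From any point of \(\Pi'\times\mathbb R\), a move of order \(1/\lambda\) makes the first sum vanish. So, as \(\lambda\to\infty\), the minimizers stay bounded and converge to the minimizer of the second sum on \(\Pi'\times\mathbb R\).

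The span of \(\Pi'\) is a uniformly random subspace of codimension \(J\) in \(\mathrm{span}\,\Pi\). Combining this with Theorem 1(iii) for the calm periods, the limit of \(\hat\Lambda\) has the law of
\[
\left(1+\frac{\chi^2_J}{\chi^2_{k+1-J}}\right)\left(1+\frac{\chi^2_{k-J}}{\chi^2_{T-k}}\right).
\]
As \(T\to\infty\), \(J=T/4+O_{\mathbb P}(\sqrt T)\). The product tends in probability to \(3\) for \(k=T/2\), and to infinity for \(k=T/4+\lceil T^{2/3}\rceil\). Choose \(T\) large, and then \(\lambda\) large. □

## B Connection to Constrained Least Squares

Let \((x_i,y_i)\in\mathbb R^d\times\mathbb R\), \(i=1,\dots,m\), be independent copies of a centered normal vector with nonsingular covariance \(\Sigma\). Let \(\hat b\) be the least squares estimator over a closed convex set \(\mathcal B\), and put \(L(b)=\mathbb E(y-x^\top b)^2\). The set \(\Sigma^{1/2}\{(-b,1):b\in\mathcal B\}\) is flat, so A.4 gives the following.

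**Proposition 3** *Let \(b^\circ\in\mathcal B\), and let \(K\) be the index of the cone \(\mathrm{cl}\,\mathrm{Cov}(x)^{1/2}\mathrm{cone}(\mathcal B-b^\circ)\). If \(d<m\), or if \(b^\circ\) is the true regression vector, then*
\[
\frac{L(\hat b)-L(b^\circ)}{L(b^\circ)}\ \le_{st}\ \frac{\chi^2_K}{\chi^2_{m+1-K}} .
\]
*The left side is infinite for irregular samples, and the right side is infinite for \(K\ge m\).*

When \(b^\circ\) is the true regression vector, Lemmas 1(iii) and 3 show that the bound is attained in the limit of vanishing noise. This is an exact form, at every sample size, of the formula \(\delta/(m-\delta)\) of Oymak et al. (2013), where \(\delta=\mathbb EK\).
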